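# LONG STAGNATION OF PRECONDITIONED $s$-STEP GRADIENT ITERATIONS FROM A RANDOM START

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed relative gap and a bounded condition number, steepest descent for the Rayleigh quotient of an $n\times n$ matrix passes below the second eigenvalue within $O(\log n)$ steps from a random start, provided that it uses the Euclidean gradient or the exact inverse as preconditioner. We show that both limit cases are singular. For the $s$-step iteration with sufficiently large $s$ we construct well-conditioned matrices with a fixed gap, of dimension exponential in $s$, and a fixed symmetric positive definite preconditioner exponentially close to either limit. With high probability the iteration then stays above the second eigenvalue for a number of outer steps that is exponential in $s$ and a positive power of $n$. The stagnation survives errors of polynomially small size in every step. In the inverse case, the fixed-step iteration with the same preconditioner needs only $O(\log n)$ steps. For $s=1$, periodically varying preconditioners of arbitrarily high accuracy can make an open set of initial vectors converge to the second eigenvalue.

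**Key words.** Preconditioned steepest descent, inverse-free Krylov method, Rayleigh quotient, random initial vector, global convergence, lower bound.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and positive definite, with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$, and let $e_1$ be a unit eigenvector for $\lambda_1$. Gradient iterations approximate $(\lambda_1,e_1)$ by decreasing the Rayleigh quotient $\rho(x)=(x,Ax)/(x,x)$. With a symmetric positive definite preconditioner $T$, the simplest scheme is the fixed-step iteration (PINVIT)

$$x'=x-T(Ax-\rho(x)x).\tag{1.1}$$

The *$s$-step preconditioned steepest descent iteration* PSD($s$) takes instead a unit vector $x'$ that minimizes $\rho$ in

$$\operatorname{span}\{x,\;T(A-\rho(x)I)x,\;\dots,\;[T(A-\rho(x)I)]^sx\}.\tag{1.2}$$

For $s=1$ this is the gradient iteration with optimal step length. For general $s$ it is the inverse-free preconditioned Krylov method of Golub and Ye [6]. The two limit cases are $T=I$ and $T=A^{-1}$. We measure the distance to them by a number $\gamma\in[0,1)$ with

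$$(1-\gamma)B^{-1}\le T\le(1+\gamma)B^{-1},\qquad B\in\{I,A\}.\tag{1.3}$$

Neymeyr, Ovtchinnikov and Zhou [13] analyzed the limit cases for $s=1$, extending [9], as a guide to general preconditioners. Their Ritz vector estimates are global, since they hold for every $x$ that is not orthogonal to $e_1$. For larger $s$ see [14]. For $\gamma>0$, sharp Ritz value estimates are known for (1.1) and for PSD(1); see [8, 12]. These guarantee convergence to $\lambda_1$ only once $\rho(x)<\lambda_2$. Golub and Ye [6] prove convergence of PSD($s$) to some eigenvalue, together with a local rate. Alimisis, Kressner, Shao and Vandereycken [2] replace the condition $\rho(x)<\lambda_2$ by an angle condition for a variant of (1.1). General results on the avoidance of saddle points [10, 11] concern fixed steps or modified backtracking and give no step count.

In practice the initial vector is often random. We therefore ask whether the global behavior of the limit cases extends at least to very accurate preconditioners. We give two negative answers.

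* For all sufficiently large $s$, PSD($s$) with one fixed preconditioner can stay above $\lambda_2$ for $1/\gamma$ outer steps, where $\gamma$ is exponentially small in $s$. This happens for a Gaussian start with probability at least $1-\gamma$, on a matrix with a fixed gap, condition number at most 7 and dimension exponential in $s$ (Theorem 4.1). Hence no bound on the step count is polynomial in $s$, $\log n$, the condition number and the inverse gap.
* For $s=1$ and every $\gamma>0$, a periodic sequence of preconditioners can make an open set of initial vectors converge to $\lambda_2$ (Theorem 4.3).

Neither effect is possible for (1.1) if $B=A$ and $\gamma$ is small relative to the gap (Theorem 2.2). So the Rayleigh–Ritz procedure, which improves every single step, can slow the whole iteration down exponentially.

To our knowledge, the closest earlier lower bound is that of Du et al. [4] for fixed-step gradient descent. It uses a specially built objective function, and small random perturbations remove the delay [7]. Here the objective is a Rayleigh quotient and the delay is stable under small perturbations. Our proofs use small invariant subspaces, as in [9, 13]. They also use the two-periodic behavior of optimum gradient methods found by Akaike [1] and Forsythe [5]; see [3] for recent work. Stabilization by periodic modulation is a classical idea in mechanics. In Theorem 4.1 the iteration produces the modulation itself, through the decrease of $\rho$.

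Section 2 gives a normal form and two upper bounds for comparison. Section 3 analyzes two small building blocks. Section 4 embeds them in $\mathbb R^n$ and then treats the case $s=1$.

## 2. Global convergence for exact preconditioners and for fixed steps

Both limit cases have the same *normal form*. Let $L$ be symmetric with eigenvalues $l_1<l_2\le\dots\le l_n$ in $[-\frac12,\frac52]$. Let $S$ be symmetric with $\|S-I\|\le\gamma$, and consider PSD($s$) for the pair $(L,S)$.

* For $B=I$ put $A=L+I$ and $T=S$. The iterates are unchanged.
* For $B=A$ put $A=(3I-L)^{-1}$ and $T=A^{-1/2}SA^{-1/2}$. The Rayleigh quotient of $L$ at $A^{1/2}x$ is $\rho_L=3-1/\rho(x)$, and
$$A^{1/2}T(A-\rho(x)I)A^{-1/2}=\rho(x)\,S(L-\rho_LI).$$
Up to scaling, $x\mapsto A^{1/2}x$ therefore maps the iterates for $(A,T)$ to those for $(L,S)$.

In both cases (1.3) holds and $\lambda_n/\lambda_1\le7$.

The two theorems below rest on standard arguments and serve as benchmarks. The second uses the two-point argument of [7].

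**THEOREM 2.1.** *Let $S=I$ and $(x,e_1)\neq0$. Then the next iterate $x'$ of PSD($s$) is $\pm e_1$, or its Ritz value $\theta_0$ satisfies*

$$\cos\angle(x',e_1)\ge\Big(1+\frac{\theta_0-l_1}{l_n-l_1}\Big)^s\cos\angle(x,e_1).$$

*Proof.* If the Krylov space has dimension at most $s$, then it is invariant and contains $e_1$. Otherwise let $\theta_0<\dots<\theta_s$ be its Ritz values, and let $p(t)=\prod_{j\ge1}(\theta_j-t)$. Then $p(L)x=p(\theta_0)(x,x')x'$. For $\|x\|=1$ the inner product with $e_1$ gives $|(x',e_1)|\ge|(x,e_1)|\,p(l_1)/p(\theta_0)$. The claim follows from $\theta_j-\theta_0\le l_n-l_1$. □

**THEOREM 2.2.** *Let $\vartheta=1-\lambda_1/\lambda_2$. Run (1.1) with any prescribed sequence $T_k$ that satisfies (1.3) with $B=A$ and $\gamma\le\vartheta/14$. For a standard Gaussian $x^{(0)}$ and every $\delta>0$,*

$$\mathbb P\Big(\min_{j\le k}\rho(x^{(j)})\ge\lambda_2\Big)\le\delta+\Big(\frac{\operatorname{tr}A}{\delta\lambda_1}\Big)^{1/2}\Big(1+\frac\vartheta4\Big)^{-k}.$$

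*Proof.* Scale so that $\lambda_1=1$ and put $z=A^{1/2}x$. Up to a scalar factor, step $k$ is the map

$$F_k(z)=A^{-1}z+E_kr(z),\qquad r(z)=A^{-1}z-\frac{(z,A^{-1}z)}{(z,z)}z,\qquad\|E_k\|\le\gamma.$$

One has $\|r(z)\|\le\|z\|/2$, and differentiation shows that $r$ is Lipschitz with constant 2. If $\rho(x)\ge\lambda_2$, then $\|A^{-1}z\|^2\le(1-\vartheta)\|z\|^2$, and so $\|F_k(z)\|\le(1-\vartheta/2+\gamma/2)\|z\|$.

Let two points differ by $d_1e_1+d_\perp$, where $d_\perp\perp e_1$ and $\|d_\perp\|\le|d_1|$. The difference of their images satisfies

$$|d_1'|\ge(1-3\gamma)|d_1|,\qquad\|d_\perp'\|\le(1-\vartheta+3\gamma)|d_1|\le|d_1'|.$$

Moreover, $(1-3\gamma)/(1-\vartheta/2+\gamma/2)\ge1+\vartheta/4$. Consider the initial vectors with $\|z\|\le R$ whose Rayleigh quotients remain at least $\lambda_2$ for $k$ steps. On each line parallel to $e_1$ they form a set of diameter at most $2R(1+\vartheta/4)^{-k}$. The coordinate $(z,e_1)$ is standard normal and independent of the others. Now take $R^2=\operatorname{tr}A/\delta$ and use Markov's inequality. □

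## 3. Mini-dimensional analysis

The example has two blocks. The first has $S=I$ and makes the iteration alternate between two polynomials, while $\rho$ decreases by an almost constant amount per step. The second is three-dimensional and contains $e_1$.

Let $s\ge s_0$ and $0<g\le g_0$, and put

$$\eta=g^{s/32},\qquad\varepsilon=\eta^3.$$

We write $X=O^*(Y)$ if $|X|\le(2^s/g)^CY$ with an absolute constant $C$. For positive quantities, $X\asymp Y$ means $X=O^*(Y)$ and $Y=O^*(X)$. Only finitely many constants $C$ occur. We can therefore take $s_0$ so large and $g_0$ so small that every factor $O^*(1)$ below is at most $\eta^{-1/10}$.

Choose an odd $m$ with $|m-s/2|\le1$. Define $s$ nodes $\mu_i$, $i\in J$, by

$$g(1+j/s)\quad(1\le j\le m),\qquad\mu_*=1,\qquad 2+gj/s\quad(1\le j\le s-1-m).$$

Add the two nodes $\mu_\pm=\pm\varepsilon$, and let $\Lambda$ be the diagonal matrix of all $s+2$ nodes. Put

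$$\varphi(t)=\prod_{i\in J}(1-t/\mu_i),\qquad\omega(t)=(t^2-\varepsilon^2)\varphi(t),\qquad d_i=\frac1{\mu_i\varphi'(\mu_i)}\quad(i\in J).$$

Within distance $O(g)$ of 0, all factors of $\varphi$ are bounded. Near 1, there are $m$ factors of order $1/g$. Near 2, these are balanced by $s-1-m$ factors of size $O(g)$. For the $j$th node in a cluster of $m'$ nodes, the product of the distances to the others is $(j-1)!\,(m'-j)!\,(g/s)^{m'-1}\asymp g^{m'}$. Since $m$ is odd, $\varphi'(1)>0$. Hence

$$d_*\asymp\eta^{16},\qquad|d_i|\asymp1\quad(i\ne*),\qquad\max_i\max_{t\in[-1,3]}\Big|\frac{\omega(t)}{t-\mu_i}\Big|=O^*(\eta^{-16}).\tag{3.1}$$

Let $\alpha_*=d_*$ and $\alpha_i=1/s$ for $i\neq*$. Let $\beta_i=d_i/\alpha_i$, so that $\beta_*=1$. Define $a,b\in\mathbb R^{s+2}$ by

$$a_\pm=b_\pm=1/\sqrt2,\qquad a_i=\varepsilon\alpha_i/\mu_i,\qquad b_i=\varepsilon\beta_i/\mu_i\quad(i\in J),$$

and define the polynomials

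$$P(t)=\varphi(t)+\sum_{i\in J}\beta_i^2\frac{t\varphi(t)}{t-\mu_i},\qquad Q(t)=\varphi(t)+\sum_{i\in J}\alpha_i^2\frac{t\varphi(t)}{t-\mu_i}.\tag{3.2}$$

By the same count of factors, every summand in (3.2) and its derivative are $O^*(1)$ on

$$\mathcal I=[-2g,-g/2]\cup[2-g,2+g].$$

We say that a polynomial is *of type $P$* if, for each $|t|\ge g/2$, its value results from multiplying each of the $s+1$ summands of $P(t)$ by a factor $1+O^*(\eta)$. Type $Q$ is defined likewise.

**LEMMA 3.1.** *Let $v$ be a unit vector with $v_i=a_i(1+O^*(\eta))$ for all $i$, and let $\rho=(v,\Lambda v)$. Let $(\rho',v')$ be the lowest Ritz pair of $\Lambda$ in $\operatorname{span}\{v,\dots,\Lambda^sv\}$, with $\|v'\|=1$ and a suitable sign. Then the second Ritz value is at least $\varepsilon$, and there is a $c>0$ such that, for all $i$,*

$$v_iv_i'=\frac c{\omega'(\mu_i)(\mu_i-\rho')},\qquad v_i'=b_i(1+O^*(\eta)).\tag{3.3}$$

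*Both $\rho$ and $\rho'$ are $O^*(\eta\varepsilon)$, and*

$$\rho-\rho'=\varepsilon^2D(1+O^*(\eta)),\qquad D=\sum_{i\in J}\frac{(\alpha_i-\beta_i)^2}{\mu_i}\asymp1.\tag{3.4}$$

*The polynomial $p$ of degree at most $s$ with $v'=p(\Lambda)v$ is of type $P$. The same statements hold with $a$ and $b$ interchanged and with $Q$ in place of $P$.*

*Proof.* We use only $\alpha_i\beta_i=d_i$, $\alpha_i,\beta_i=O^*(1)$ and $D\ge(1-d_*)^2$, so both cases are covered.

Since $\sum_i\mu_i^j/\omega'(\mu_i)=0$ for $j\le s$, the Krylov space is the hyperplane with normal $z_i=1/(v_i\omega'(\mu_i))$. Up to factors $1+O^*(\eta)$,

$$z_\pm=\pm\frac1{\sqrt2\,\varepsilon},\qquad z_i=\frac{\beta_i}\varepsilon\quad(i\in J).\tag{3.5}$$

The Ritz condition is $(\Lambda-\rho'I)v'=cz$. Here $c\ne0$, because the hyperplane contains no coordinate vector, and we choose the sign of $v'$ so that $c>0$. Thus $\rho'$ is not a node, and the first formula in (3.3) holds. By interlacing, $|\rho'|<\varepsilon$ and the second Ritz value is at least $\varepsilon$.

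The equation $(z,v')=0$ reads $\sum_iz_i^2/(\mu_i-\rho')=0$. Multiplication by $2\varepsilon^2(\varepsilon^2-\rho'^2)$ turns it into

$$(\varepsilon+\rho')(1+O^*(\eta))-(\varepsilon-\rho')(1+O^*(\eta))=O^*(\varepsilon^2).$$

Hence $\rho'=O^*(\eta\varepsilon)$. Now $\|v'\|=1$ gives $c=\varepsilon^2(1+O^*(\eta))$, which proves the second formula in (3.3).

Next, $v_+^2+v_-^2=1+O^*(\varepsilon^2)$ and $\rho=\varepsilon(v_+^2-v_-^2)+O^*(\varepsilon^2)$. Therefore $\rho=O^*(\eta\varepsilon)$ and $v_\pm^2=(1\pm\rho/\varepsilon)/2+O^*(\varepsilon)$. The same relation holds for $v'$ and $\rho'$. With $\Delta=\rho-\rho'$ this gives $v_\pm-v'_\pm=O(\Delta/\varepsilon)+O^*(\varepsilon)$. Since $(\Lambda-\rho'I)v'$ is orthogonal to $v$ and $v'$,

$$\Delta=\sum_i(\mu_i-\rho')(v_i-v_i')^2=\varepsilon^2(D+O^*(\eta))+O(\Delta^2/\varepsilon)+O^*(\varepsilon^3).$$

Together with $\Delta/\varepsilon=O^*(\eta)$, this proves (3.4).

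Finally, $(t-\rho')p(t)$ has degree at most $s+1$ and takes the value $cz_i^2\omega'(\mu_i)$ at $\mu_i$. Lagrange interpolation yields

$$p(t)=\frac{\omega(t)}{t-\rho'}\sum_i\frac{cz_i^2}{t-\mu_i}.$$

For $|t|\ge g/2$ the prefactor is $t\varphi(t)(1+O^*(\varepsilon))$. The two terms $i=\pm$ add up to $(1+O^*(\eta))/t$. For $i\in J$ we have $cz_i^2=\beta_i^2(1+O^*(\eta))$. So $p$ is of type $P$. □

### 3.1. A block in which the unstable direction is damped

We need two zeros of $Q$. On $[\frac12,1)$,

$$\frac{Q(t)}{\varphi(t)}=\Big(1+\frac1{s^2}\sum_{i\in J\setminus\{*\}}\frac t{t-\mu_i}\Big)-\frac{d_*^2\,t}{1-t},\tag{3.6}$$

and the bracket lies in $[\frac12,\frac32]$. Hence $Q$ has a zero $h\in(1-2d_*^2,1)$. The values $Q(\mu_i)=\alpha_i^2\mu_i\varphi'(\mu_i)$ alternate in sign. So $Q$ also has a zero $h'$ between the first two nodes above 2.

With $w_1=\sqrt{h+g}$ and $w_2=\sqrt{h'-h}$, set

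$$H=\operatorname{diag}(-g,h,h'),\qquad W=\begin{pmatrix}0&w_1&0\\w_1&0&w_2\\0&w_2&0\end{pmatrix},\qquad K(t)=H-tW.$$

Direct multiplication shows that $(-t/w_1,\,1,\,t/w_2)^T$ is an eigenvector of $K(t)$ with eigenvalue exactly $h$, for every $t$. This eigenvector rotates while its eigenvalue stays on the zero of $Q$.

For small $|t|$, let $U(t)$ be the analytic orthogonal eigenvector matrix of $K(t)$ with $U(0)=I$. Its first two derivatives are bounded by absolute constants, because the eigenvalues are separated by at least $\frac12$. The matrix $\Omega=U'(0)$ is skew, and $\Omega_{12}=-1/w_1$. Since $1\le P(-g)=O^*(1)$,

$$\tau:=w_1\sqrt{P(-g)\,d_*}\asymp\eta^8.\tag{3.7}$$

For $y\in\mathbb R^3$ and $\xi=U(t)^Ty$, define

$$\|y\|_t=|\xi_1|+\eta^{-1/2}\big(|\xi_2|/\tau+|\xi_3|\big).$$

Then $\|y\|\le\|y\|_t\le\eta^{-9}\|y\|$.

**LEMMA 3.2.** *Let $t_0,t_1,t_2=O^*(\eta)$, and let both $t_0-t_1$ and $t_1-t_2$ equal $\tau(1+O^*(\eta))$. Let the polynomials $p$ and $q$ differ on $[-1,3]$ by at most $\eta^{20}$ from polynomials of type $P$ and type $Q$, respectively. Then $\|p(K(t_1))\|=O^*(\eta^{-16})$, $\|q(K(t_2))\|=O^*(1)$, and*

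$$\|q(K(t_2))\,p(K(t_1))\,y\|_{t_2}\le\tfrac14\|y\|_{t_0}\qquad(y\in\mathbb R^3).$$

*Proof.* Let $p_1,p_2,p_3$ be the values of $p$ at the ordered eigenvalues of $K(t_1)$. Define $q_1,q_2,q_3$ likewise from $q$ and $K(t_2)$. The outer eigenvalues are $-g+O^*(\eta)$ and $h'+O^*(\eta)$, and they lie in $\mathcal I$. Thus

$$p_1=P(-g)+O^*(\eta),\qquad p_3=O^*(1),\qquad q_1=O^*(1),\qquad q_3=O^*(\eta).$$

At the middle eigenvalue we have $\varphi(h)/(h-1)=d_*^{-1}(1+O^*(\eta))$, and so $\varphi(h)=O(d_*)$. The summand $i=*$ therefore dominates $P(h)$. By (3.6), every summand of $Q(h)=0$ is $O(d_*)$. Consequently

$$p_2=d_*^{-1}(1+O^*(\eta)),\qquad q_2=O^*(\eta\tau^2).$$

This proves the two norm bounds.

In the coordinates $\xi$, the product of the two matrices is $\Phi=\operatorname{diag}(q_j)\,V_2\operatorname{diag}(p_j)\,V_1$, where

$$V_j=U(t_j)^TU(t_{j-1})=I+\tau\Omega+O^*(\eta\tau).$$

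With $\Sigma=\operatorname{diag}(1,\tau,1)$ we get

$$\Sigma^{-1}\Phi\Sigma=\operatorname{diag}(q_1,\,q_2/\tau^2,\,q_3)\,N,\qquad N=\Sigma V_2\operatorname{diag}(p_j)V_1\Sigma.$$

The second column of $\Sigma V_2$ and the second row of $V_1\Sigma$ are $O(\tau)$. Since $\tau^2p_2=O^*(1)$, it follows that $N=O^*(1)$. By the choice (3.7),

$$N_{11}=p_1+\tau^2p_2\,\Omega_{12}\Omega_{21}+O^*(\eta)=P(-g)-\frac{\tau^2}{w_1^2d_*}+O^*(\eta)=O^*(\eta).\tag{3.8}$$

So the entries $(1,2)$ and $(1,3)$ of $\Sigma^{-1}\Phi\Sigma$ are $O^*(1)$, and all other entries are $O^*(\eta)$. With the weights $(1,\eta^{-1/2},\eta^{-1/2})$, its $\ell^1$ operator norm is $O^*(\eta^{1/2})\le\frac14$. □

Equation (3.8) explains the damping. One change of the shift moves a fraction of order $\tau$ of the unstable component into the middle eigenvector. There $P$ amplifies it by a factor of order $\tau^{-2}$. The next change of the shift moves a fraction back with the opposite sign, and this cancels the direct growth. Then $Q$ removes what remains in the other two eigenvectors.

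## 4. Stagnation of preconditioned gradient iterations

We now join the two blocks. The multiplicities of the nodes are chosen so that a Gaussian vector has the amplitudes $a_i$.

**THEOREM 4.1.** *There are absolute constants $s_0$ and $g_0>0$ with the following property. Let $s\ge s_0$, $0<g\le g_0$, $\eta=g^{s/32}$ and $n\ge g^{-7s}$. In each of the cases $B=I$ and $B=A$ there are symmetric positive definite $A,T\in\mathbb R^{n\times n}$ that satisfy (1.3) with $\gamma=\eta$ and*

$$\lambda_n/\lambda_1\le7,\qquad1-\lambda_1/\lambda_2\ge g/4,$$

*and for which the following holds. If $x^{(0)}$ is standard Gaussian, then with probability at least $1-\eta$ the iterates of PSD($s$) satisfy*

$$\rho(x^{(k)})>\lambda_2,\qquad\cos\angle(x^{(k)},e_1)\le2^{-k}\eta^{60}\qquad\text{for all }k\le1/\eta.$$

*On the same event, both inequalities remain true, without the factor $2^{-k}$, if an arbitrary error of norm at most $g^{4s}$ is added to each new unit iterate.*

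*Proof.* We work in the normal form, and $\rho$ now denotes the Rayleigh quotient of $L$.

**The matrices.** Split $\mathbb R^n=\bigoplus_i\mathcal E_i\oplus\mathbb R^3$, with one space $\mathcal E_i$ for each of the $s+2$ nodes. On $\mathcal E_i$ let $L=\mu_iI$ and $S=I$. On $\mathbb R^3$ use the blocks

$$S_0=I+\theta W,\qquad L_0=S_0^{-1/2}HS_0^{-1/2},\qquad\theta=\frac\tau{\varepsilon^2D}\asymp\eta^2.$$

Then $\|S-I\|\le\eta$ and $L_0=H+O^*(\eta^2)$. So $l_1=-g+O^*(\eta^2)$, $l_2=-\varepsilon$, and $e_1$ lies in the last block. This gives the stated spectral bounds. The search space (1.2) is also generated by $S(L-\rho I)+\rho I$. This matrix equals $\mu_iI$ on $\mathcal E_i$, and on the last block it equals

$$Z=S_0^{1/2}K(\theta\rho)S_0^{-1/2}.$$

We scale each iterate to the form $x=(\sum_iv_iu_i,\;y)$ with unit vectors $u_i\in\mathcal E_i$ and $\|v\|=1$. The signs of the $u_i$ are chosen so that $v$ has the signs of $a$ in even steps and those of $b$ in odd steps. In this scaling the admitted errors have norm at most $\eta^{100}$, since $g^{4s}=\eta^{128}$.

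**The initial vector.** Let $c_i=1$ if $B=I$, and $c_i=3-\mu_i$ if $B=A$. In the normal form, the coordinates of the Gaussian vector in $\mathcal E_i$ have variance $1/c_i$. Choose dimensions $n_i=\dim\mathcal E_i$ that add up to $n-3$ and differ by at most 1 from $(n-3)c_ia_i^2/\sum_jc_ja_j^2$. Since $a_i^2\ge\eta^{39}$ and $n\ge\eta^{-224}$, we have $n_i\ge\eta^{-180}$.

By Chebyshev's inequality, the squared norm of the component in $\mathcal E_i$ has relative deviation at most $\eta^2$ from $n_i/c_i$, except with probability $2/(n_i\eta^4)$. By Markov's inequality, the last block has norm at most $1/\eta$, except with probability $6\eta^2$. With probability at least $1-\eta$, the scaled initial vector therefore satisfies

$$v_i^{(0)}=a_i(1+O(\eta^2)),\qquad\|y^{(0)}\|\le\eta^{100}.\tag{4.1}$$

The rest of the proof is deterministic.

**A single step.** Let $v$ satisfy either hypothesis of Lemma 3.1, and let $\|y\|\le\eta^{70}$. Every polynomial $p$ of degree at most $s$ can be written as

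$$p(t)=\sum_ip(\mu_i)v_i\,z_i\,\frac{\omega(t)}{t-\mu_i}.$$

So (3.1) and (3.5) give

$$\max_{[-1,3]}|p|\le\eta^{-20}\|p(\Lambda)v\|.\tag{4.2}$$

The search space consists of the vectors $(\sum_ip(\mu_i)v_iu_i,\;p(Z)y)$. By (4.2), $\|p(Z)y\|\le2\eta^{50}\|p(\Lambda)v\|$. The Rayleigh quotient of such a vector thus differs by $O(\eta^{100})$ from that of $p(\Lambda)v$ with respect to $\Lambda$.

Let $p$ be a minimizing polynomial, scaled so that $\|p(\Lambda)v\|=1$. The two lowest Ritz values in Lemma 3.1 are at least $\varepsilon/2$ apart. Hence $\|p(\Lambda)v-v'\|=O(\eta^{48})$ for a suitable sign of $p$. By (4.2), $p$ differs on $[-1,3]$ by at most $\eta^{20}$ from the polynomial of Lemma 3.1.

We now add the error and rescale. Since $|v_i'|\ge\eta^{20}$, the new iterate $x^+$ satisfies

$$v_i^+=v_i'(1+O(\eta^{28})),\qquad y^+=p(Z)y+O(\eta^{100}),\qquad\rho(x^+)=\rho'+O(\eta^{28}).\tag{4.3}$$

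Also $\rho(x)=(v,\Lambda v)+O(\eta^{140})$. So (3.4) and the definition of $\theta$ yield

$$\theta\rho(x)-\theta\rho(x^+)=\tau(1+O^*(\eta)).\tag{4.4}$$

**Induction.** Put $t_k=\theta\rho(x^{(k)})$, $t_{-1}=t_0+\tau$ and $\hat y^{(k)}=S_0^{-1/2}y^{(k)}$. We claim that, for even $k\le1/\eta$,

$$\max_i|v_i^{(k)}/a_i-1|\le\eta,\qquad\|\hat y^{(k)}\|_{t_{k-1}}\le\eta^{90}.\tag{4.5}$$

For $k=0$ this follows from (4.1). Assume (4.5) for all even indices up to $k$. All estimates for a pair of steps derive from the explicit bounds (4.5), so their constants do not depend on $k$.

The single-step analysis applies to $x^{(k)}$ and produces a polynomial $p$ close to type $P$. It gives $v^{(k+1)}_i=b_i(1+O^*(\eta))$. The bound on $p(K(t_k))$ in Lemma 3.2 gives $\|y^{(k+1)}\|=O^*(\eta^{74})\le\eta^{70}$. So the analysis also applies to $x^{(k+1)}$ and produces a polynomial close to type $Q$. By (4.3), (4.4) and Lemma 3.2,

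$$\|\hat y^{(k+2)}\|_{t_{k+1}}\le\tfrac14\|\hat y^{(k)}\|_{t_{k-1}}+O^*(\eta^{91})\le\eta^{90}.\tag{4.6}$$

Let $\rho',c'$ and $\rho'',c''$ be the Ritz values and constants of Lemma 3.1 in these two steps. Dividing the two instances of (3.3), we obtain

$$\frac{v_i^{(k+2)}}{v_i^{(k)}}=\frac{c''}{c'}\,\frac{\mu_i-\rho'}{\mu_i-\rho''}\,(1+O(\eta^{28}))=\frac{c''}{c'}\,(1+O^*(\varepsilon)),$$

because $\rho'-\rho''=O^*(\varepsilon^2)$ and $|\mu_i-\rho''|\ge\varepsilon/2$. Both vectors have norm 1, so $c''/c'=1+O^*(\varepsilon)$. The relative change over at most $1/\eta$ pairs of steps is thus $O^*(\eta^2)$. Together with (4.1), this completes the induction.

**Conclusion of the proof.** For every $k\le1/\eta$ we have shown that $\rho(x^{(k)})=O^*(\eta\varepsilon)$, and hence $\rho(x^{(k)})>-\varepsilon=l_2$. We also have $\|y^{(k)}\|\le\eta^{70}$. If no errors are added, then $y^+=p(Z)y$ exactly. The additive term in (4.6) is then absent, and $\|y^{(k)}\|\le2^{-k}\eta^{70}$. The return from the normal form changes $\|y\|/\|x\|$ by at most the factor $\sqrt7$. □

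**COROLLARY 4.2.** *There is a sequence of pairs $(A,T)$, one in each sufficiently large dimension $n$, with $\lambda_n/\lambda_1\le7$, a relative gap bounded away from zero, and (1.3) valid for $B=A$ with $\gamma=O(n^{-1/224})$. There is also a choice $s=\Theta(\log n)$ such that, from a Gaussian start and with probability tending to 1, the number of steps needed to reach $\rho<\lambda_2$ is*

1. *$O(1)$ for PSD($s$) with the preconditioner $A^{-1}$,*
2. *$O(\log n)$ for the fixed-step iteration (1.1) with $T$,*
3. *at least a constant times $n^{1/224}$ for PSD($s$) with $T$.*

*Proof.* Apply Theorem 4.1 with $g=g_0$ and the largest $s$ for which $g^{-7s}\le n$. This gives the third statement. In the normal form, $\cos\angle(x^{(0)},e_1)\ge1/n$ with probability tending to 1, so Theorem 2.1 gives the first. Theorem 2.2 with $\delta=1/n$ gives the second. □

One can also fix $s\ge s_0$, take $n=\lceil g^{-7s}\rceil$ and let $g\to0$. The stagnation then lasts $g^{-s/32}$ outer steps, whereas (1.1) needs $O(g^{-1}\log(1/g))$ steps.

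### 4.1. The one-step iteration

The proof above needs a polynomial of high degree for the amplification. For $s=1$, a periodic variation of the preconditioner can take over this task, and the damping then lasts forever. The notation in this subsection is independent of Section 3.

**THEOREM 4.3.** *In each of the cases $B=I$ and $B=A$ there is a symmetric positive definite $A\in\mathbb R^{5\times5}$ with simple eigenvalues and the following property. For every $\gamma\in(0,1)$ there are a periodic sequence of symmetric $T_k$ satisfying (1.3) and a nonempty open set of initial vectors such that PSD(1), with $T_k$ in step $k$, gives $\rho(x^{(k)})\to\lambda_2$.*

*Proof.* In the normal form let

$$L=0\oplus\Lambda\oplus H,\qquad\Lambda=\operatorname{diag}(\tfrac1{20},2),\qquad H=\operatorname{diag}(-\tfrac1{20},1),\qquad S_k=1\oplus C_k\oplus G_k.$$

**Step lengths.** We first consider steepest descent for the quadratic form of $\Lambda$ with preconditioners $C_k$. A residual $r$ is mapped to $r-\alpha\Lambda C_kr$, which is orthogonal to $C_kr$.

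Write $e(\psi)=(\cos\psi,\sin\psi)^T$ and $m(\psi)=(e(\psi),\Lambda e(\psi))$. Define $0<\chi_-<\chi_+<\pi/2$ by $m(\chi_-)=1/10$ and $m(\chi_+)=1$. Choose a sequence $\chi_k$ whose period $\ell$ is divisible by 4. It starts with $\chi_{-1}=\chi_0=\chi_+$, descends in small increments to $\chi_-$, rests there, and returns in small increments to $\chi_+$. Put

$$\phi_k=\chi_{k-1}+k\pi/2,\qquad\sigma_k=\tan(\chi_k-\chi_{k-1}),$$

where the increments are so small that $|\sigma_k|\le\gamma/2$. In the basis $e(\phi_k),e(\phi_k+\pi/2)$ let

$$C_k=\begin{pmatrix}1&\sigma_k\\\sigma_k&1-\gamma/2\end{pmatrix}.$$

Then $\|C_k-I\|\le\gamma$. The residual $e(\phi_k)$ is mapped to a multiple of $e(\phi_{k+1})$, with the step length

$$\alpha_k=\big[(1+\sigma_k^2)\,m(\chi_k+k\pi/2)\big]^{-1}.$$

For small increments this multiple is nonzero, since the search directions stay away from the eigenvectors of $\Lambda$. The derivative of the new residual angle with respect to the old one is $\det C_k/(1+\sigma_k^2)\in(0,1)$.

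We have $\alpha_0=1$. During the rest at $\chi_-$, the step lengths alternate between $10$ and $20/39$. By a small change of the intermediate $\chi_k$ we arrange that $\alpha_k\ne1$ for $2\le k\le\ell-2$.

**Cancellation.** Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Within a period put $G_1=I+\theta X$, $G_{\ell-1}=I+\theta'X$, and $G_k=I$ otherwise. Since $\alpha_0=1$, the matrix

$$\Phi=(I-\alpha_{\ell-1}G_{\ell-1}H)\cdots(I-\alpha_0G_0H)$$

has a zero second column. Its first diagonal entry is

$$\Phi_{11}=\frac{21}{20}\Big[\prod_{k=1}^{\ell-1}\Big(1+\frac{\alpha_k}{20}\Big)-\theta\theta'\,\frac{\alpha_1\alpha_{\ell-1}}{20}\prod_{k=2}^{\ell-2}(1-\alpha_k)\Big].$$

Each pair of steps at $\chi_-$ contributes the factor $60/39$ to the first product and $-171/39$ to the second. If the rest is long enough, we can therefore choose $|\theta|=|\theta'|\le\gamma$ with $\Phi_{11}=0$. Then $\Phi$ is nilpotent.

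**Stability.** Write $x=(1,\varrho z)$ with $\varrho\in\mathbb R$ and $z=(\Lambda^{-1}e(\phi),y)$. Let $\tilde L$ and $\tilde S_k$ be the trailing $4\times4$ blocks of $L$ and $S_k$. For $\varrho\ne0$ the search space is spanned by $x$ and $(0,d)$, where

$$d=\tilde S_k(\tilde L-\rho(x)I)z+\rho(x)z,\qquad\rho(x)=O(\varrho^2).$$

The Rayleigh quotient of $(1,\varrho(z-\alpha d))$, divided by $\varrho^2$, equals

$$\frac{(z-\alpha d,\tilde L(z-\alpha d))}{1+\varrho^2\|z-\alpha d\|^2}.$$

At $(\varrho,\phi,y)=(0,\phi_k,0)$ this is a strictly convex quadratic in $\alpha$ with minimizer $\alpha_k$. The implicit function theorem gives a smooth local minimizer nearby. A local minimizer of a Rayleigh quotient in a plane is also a global one. So step $k$ extends to a smooth map of $(\varrho,\phi,y)$ that sends $(0,\phi_k,0)$ to $(0,\phi_{k+1},0)$.

The composition over one period fixes $(0,\phi_0,0)$, with $\phi$ taken modulo $2\pi$. It leaves the sets $\varrho=0$ and $y=0$ invariant, so its Jacobian at this point is block triangular. The $\varrho$-block is the factor $q\neq0$ by which one period scales the residual of the quadratic problem. Here $|q|<1$, because the quadratic form decreases. The $\phi$-block lies in $(0,1)$, and the $y$-block $\Phi/q$ is nilpotent.

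The fixed point is therefore asymptotically stable. All nearby points with $\varrho\ne0$ yield $\rho(x^{(k)})\to0=l_2$, and their nonzero multiples form an open subset of $\mathbb R^5$. □

## 5. Conclusion

Below $\lambda_2$, the known Ritz value estimates depend continuously on the quality $\gamma$, and the limit cases of [13] describe accurate preconditioners well. The global estimates behave differently. For the fixed step they survive a small inexactness in $A^{-1}$. For PSD($s$) with large $s$, a preconditioner of quality $\gamma$ can drive the iterates away from $e_1$ for $1/\gamma$ outer steps. A polylogarithmic global bound for these methods therefore requires more information than spectral equivalence and a gap.

The matrices in Theorem 4.1 are built for the purpose. They have eigenvalues of high multiplicity and a narrow cluster at $\lambda_2$, and the exponents have not been optimized. The theorem makes no statement about the iteration after step $1/\eta$. Theorem 4.3 needs a varying preconditioner. We do not decide whether comparable stagnation occurs with a single fixed symmetric preconditioner for $s<s_0$, in particular for $s=1$, or for the locally optimal conjugate gradient iteration.

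## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

[2] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665, 2024.

[3] M. J. Colbrook, G. Stepaniants, and A. Townsend. A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659, 2026.

[4] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems 30*, 2017.

[5] G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.*, 11:57–76, 1968.

[6] G. H. Golub and Q. Ye. An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems. *SIAM J. Sci. Comput.*, 24:312–334, 2002.

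[7] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *Proc. 34th International Conference on Machine Learning*, 2017.

[8] A. V. Knyazev and K. Neymeyr. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. *SIAM J. Matrix Anal. Appl.*, 31:621–628, 2009.

[9] A. V. Knyazev and A. L. Skorokhodov. On exact estimates of the convergence rate of the steepest ascent method in the symmetric eigenvalue problem. *Linear Algebra Appl.*, 154–156:245–257, 1991.

[10] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.

[11] A.-A. Musat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

[12] K. Neymeyr. A geometric convergence theory for the preconditioned steepest descent iteration. *SIAM J. Numer. Anal.*, 50:3188–3207, 2012.

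[13] K. Neymeyr, E. Ovtchinnikov, and M. Zhou. Convergence analysis of gradient iterations for the symmetric eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 32:443–456, 2011.

[14] K. Neymeyr and M. Zhou. Convergence analysis of restarted Krylov subspace eigensolvers. *SIAM J. Matrix Anal. Appl.*, 37:955–975, 2016.
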